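# The leading constant of oracle inequalities in a mixed-effect Ornstein–Uhlenbeck model

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the density $f$ of the random effect in an Ornstein–Uhlenbeck model from $N$ trajectories observed on $[0,T]$. The time constant and the diffusion coefficient $\sigma$ are known, and $f$ is bounded by an unknown number $B$. Dion (Metrika 79:919–951, 2016) proved an oracle inequality with a large leading constant for a collection of deconvolution estimators with restricted cut-offs. We build a data-driven estimator whose leading constant with respect to that collection is arbitrarily close to one, for every $T$. The same estimator competes with all monotone Fourier filters. Up to a factor arbitrarily close to one, its leading constant is then the smaller of $1+2\log N$ and $\Psi(4\pi B\sigma T^{-1/2}(\log N)^{3/2})$, where $\Psi$ is explicit in terms of the dilogarithm. The remainder has order $1/N$. We prove that no estimator has an asymptotically smaller constant when $T/\log N\to\infty$, and that the order is optimal whenever $T\ge\sigma^2/\log N$. In the latter range, a leading constant tending to one is possible if and only if $T/(\log N)^3\to\infty$.

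**Keywords** Ornstein–Uhlenbeck process · Mixed-effect model · Deconvolution · Oracle inequality · Blockwise Stein estimator · Lower bound

**Mathematics Subject Classification** 62G07 · 62M05

## 1 Introduction

Random effects allow one stochastic differential equation to describe a population of similar experiments. We consider the model

$$dX_j(t)=\Big(\phi_j-\frac{X_j(t)}{\alpha}\Big)dt+\sigma\,dW_j(t),\qquad 0\le t\le T,\quad j=1,\dots,N. \tag{1}$$

The $W_j$ are independent Wiener processes. The $\phi_j$ are i.i.d., unobserved and independent of the $W_j$. The initial values are deterministic, and $\alpha,\sigma>0$ are known. The aim is to estimate the density $f$ of the $\phi_j$ in $\mathbb L^2(\mathbb R)$.

Comte et al. (2013) introduced kernel and deconvolution estimators for such models. Dion (2016) selected their tuning parameters by the method of Goldenshluger and Lepski (2011). Her main result, Theorem 4.1 of that paper, concerns deconvolution estimators $\widetilde f_{m,s}$ indexed by a finite set $\mathcal C$:

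$$\mathbb E\|\widetilde f_{\widetilde m,\widetilde s}-f\|^2\le C\inf_{(m,s)\in\mathcal C}\Big\{\|f-f_m\|^2+\frac mN e^{\sigma^2s^2}\Big\}+\frac{C'}N. \tag{2}$$

Here $f_m$ is the part of $f$ with frequencies in $[-m,m]$, and the proof gives $C=145$. Every cut-off in $\mathcal C$ satisfies $m\le2\sqrt T/\sigma$, so for fixed $T$ the bias does not in general vanish as $N$ grows. We ask how small the leading constant can be, both for this collection and when all frequencies are allowed.

The problem is a Gaussian deconvolution with noise variance $\sigma^2/T$, and earlier work addresses its two extremes. Without noise, Rigollet (2006) obtained a sharp oracle inequality over monotone filters by the blockwise Stein method; see also Efromovich (2008), and Cavalier and Tsybakov (2002) for mildly ill-posed problems. With fixed Gaussian noise, minimax results are due to Fan (1991) and Butucea and Tsybakov (2004), among others, and the penalty of Comte et al. (2006) exceeds the variance by a factor of order $m^2$. In severely ill-posed sequence models, a logarithmic loss for adaptation can be unavoidable (Tsybakov 2000; Cavalier et al. 2004).

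Between the extremes, Fan (1992), Delaigle (2008) and van Es and Gugushvili (2008) studied rates and limit laws under vanishing noise. Fathallah (2026) obtained joint minimax rates in $N$ and $T$ for Poisson mixtures. To our knowledge, the best oracle constant between the two extremes has not been determined.

For every small $\delta>0$ we construct an estimator $\widehat f$ such that, for all $N\ge2$, all $T>0$ and all densities $f\le B$,

$$\mathbb E\|\widehat f-f\|^2\le(1+c\delta)\,A_N\inf_{\lambda}\mathbb E\|\widehat f_\lambda-f\|^2+\frac{C(\delta,B)}N. \tag{3}$$

The infimum runs over all monotone linear filters, $c$ is numerical, and

$$A_N=\min\Big\{\Psi\Big(\frac{4\pi B\sigma(\log N)^{3/2}}{\sqrt T}\Big),\,1+2\log N\Big\},\qquad \Psi(\kappa)=\inf_{0<\tau<1}\frac{\kappa+\mathrm{Li}_2(\tau)}{\tau}, \tag{4}$$

with $\mathrm{Li}_2(\tau)=\sum_{n\ge1}\tau^n/n^2$. The estimator does not use $B$. Against the collection in (2), the factor $A_N$ can be replaced by $1$ for every $T$.

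We also prove a converse, valid for arbitrary estimators. The constant $A_N$ is asymptotically exact if $T/\log N\to\infty$, and it has the right order if $T\ge\sigma^2/\log N$.

Section 2 reduces the model to a deconvolution problem. Section 3 defines the estimator and states the oracle inequalities, and Sect. 4 gives the lower bound. Section 5 is a short discussion. The proofs are in Appendix 1. Appendix 2 recalls two classical inequalities and treats discrete observations.

## 2 Presentation of the strategy

### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $\star$ for convolution and $g^*(u)=\int e^{iux}g(x)dx$. The function $f_m$ is defined by $f_m^*=f^*\mathbf 1_{[-m,m]}$, with $f_\infty=f$.

Let $\mathcal F(B)$ be the set of densities bounded by $B$. Its elements satisfy $\|f\|^2\le B$. Dion (2016) assumes that $f^*$ is integrable, which implies that $f$ is bounded.

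The function $\Psi$ is nondecreasing on $[0,\infty)$, and

$$1+\kappa\le\Psi(\kappa)\le1+\sqrt\kappa+\kappa,\qquad \Psi(t\kappa)\le t\Psi(\kappa)\quad(t\ge1). \tag{5}$$

For the upper bound, use $\mathrm{Li}_2(\tau)/\tau\le1+\tau/(4(1-\tau))$ and take $\tau/(1-\tau)=2\sqrt\kappa$. The other two inequalities follow from the definition.

The function $J(\tau)=-\log(1-\tau)-\mathrm{Li}_2(\tau)$ increases from $0$ to $\infty$ on $(0,1)$. Differentiating in (4) gives

$$\Psi(J(\tau))=-\frac{\log(1-\tau)}\tau. \tag{6}$$

### 2.2 Initial idea

The trajectory $X_j$ is in one-to-one correspondence with the process

$$X_j(t)-X_j(0)+\frac1\alpha\int_0^tX_j(s)ds=\phi_jt+\sigma W_j(t).$$

As in Comte et al. (2013), let $Z_j$ be its value at time $T$, divided by $T$. Then

$$Z_j=\phi_j+\varepsilon\zeta_j,\qquad\varepsilon^2=\sigma^2/T, \tag{7}$$

where the $\zeta_j$ are i.i.d. standard Gaussian and independent of the $\phi_j$. Subtracting $tZ_j$ from the process leaves a Brownian bridge independent of $(\phi_j,Z_j)$. Hence $(Z_1,\dots,Z_N)$ is sufficient for $f$. From now on we express everything in terms of $\varepsilon$.

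### 2.3 Estimation strategy

Put

$$\nu(u)=\frac{e^{\varepsilon^2u^2}}N,\qquad G(m)=\int_0^me^{\varepsilon^2u^2}du,\qquad V(m)=\frac{G(m)}{\pi N}.$$

Let $\Lambda$ be the set of even functions $\lambda:\mathbb R\to[0,1]$ that are nonincreasing on $[0,\infty)$ and satisfy $\int\lambda^2\nu<\infty$. Each $\lambda\in\Lambda$ defines a linear estimator by

$$\widehat f_\lambda^{\,*}(u)=\lambda(u)\,e^{\varepsilon^2u^2/2}\,\frac1N\sum_{j=1}^Ne^{iuZ_j}.$$

We write $\widehat f_m$ when $\lambda=\mathbf 1_{[-m,m]}$. Our benchmark is the oracle risk

$$\mathcal O(f)=\inf_{\lambda\in\Lambda}\mathbb E\|\widehat f_\lambda-f\|^2.$$

The procedure has two stages. First we find the highest frequency at which the empirical energy exceeds a large-deviation threshold for the noise. Below that frequency we apply Stein shrinkage block by block.

The second stage follows Cavalier and Tsybakov (2002) and Rigollet (2006). Calibrating a cut-off by the deviations of the noise is the principle behind Golubev (2004) and the risk hull of Cavalier and Golubev (2006). Here the deviations depend on $f$, and we estimate their rate from the spectrum of a Gram matrix.

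## 3 Study of the estimator

### 3.1 Risk bound

For $m\in[0,\infty]$ let

$$R_m(\lambda)=\frac1{2\pi}\int_{-m}^m\big\{(1-\lambda)^2|f^*|^2+\lambda^2\nu\big\}.$$

The variable $\widehat f_\lambda^{\,*}(u)$ has mean $\lambda f^*$ and variance $\lambda^2(\nu-|f^*|^2/N)$. By Plancherel's formula, for $f\in\mathcal F(B)$,

$$R_\infty(\lambda)-B/N\le\mathbb E\|\widehat f_\lambda-f\|^2\le R_\infty(\lambda). \tag{8}$$

### 3.2 Selection of the final estimator

For a positive semidefinite matrix or operator $\Sigma$ of trace one, and for $x\ge1$, set

$$Q(\Sigma,x)=\inf_{\beta>0}\Big\{\frac{2x}\beta+\sum_{n\ge1}\frac{\beta^{n-1}}n\operatorname{tr}\Sigma^n\Big\}. \tag{9}$$

The series equals $-\beta^{-1}\log\det(I-\beta\Sigma)$ if $\beta\|\Sigma\|_{\rm op}<1$, and is infinite otherwise. Thus $Q$ is the Chernoff threshold at level $e^{-x}$ for the squared norm of a centred Gaussian vector with covariance $\Sigma$.

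Fix a tolerance $\delta\in(0,1/20]$. Let $m_0=V_0=0$ and, for $k\ge1$,

$$g_k=(1+\delta)^k,\quad m_k=G^{-1}(g_k),\quad V_k=V(m_k),\quad v_k=V_k-V_{k-1},\quad x_k=1+(1+\delta)\log g_k.$$

Let $k_N$ be the first index with $g_k\ge N^{1+\delta}$. For $1\le k\le k_N$ define

$$\mathbf M_k=\Big(\frac1{Ng_k}\int_0^{m_k}e^{\varepsilon^2u^2}\cos\big(u(Z_i-Z_j)\big)du\Big)_{1\le i,j\le N},\qquad\widehat A_k=(1+10\delta)\,Q(\mathbf M_k,x_k).$$

The index $k$ is *accepted* if

$$\|\widehat f_{m_k}-\widehat f_{m_l}\|^2\ge\widehat A_k(V_k-V_l)\qquad\text{for all }1\le l<k. \tag{10}$$

The index $1$ is always accepted. Let $\widehat k$ be the largest accepted index. The final estimator is

$$\widehat f=\sum_{k=1}^{\widehat k}\Big(1-\frac{v_k}{\|Y_k\|^2}\Big)_+Y_k,\qquad Y_k=\widehat f_{m_k}-\widehat f_{m_{k-1}}. \tag{11}$$

It depends only on the data, $\varepsilon$ and $\delta$. The cost of using frequencies up to $m$ is measured by

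$$A(m)=\min\big\{\Psi\big(4\pi B\varepsilon\,y(m)^{3/2}\big),\,1+2y(m)\big\},\qquad y(m)=\min\big\{\varepsilon^2m^2,\ \log(1+G(m)),\ \log N\big\}.$$

**Theorem 3.1** *There are a numerical constant $c$ and a constant $C$ depending only on $(\delta,B)$ such that, for all $N\ge2$, $\varepsilon>0$ and $f\in\mathcal F(B)$,*

$$\mathbb E\|\widehat f-f\|^2\le(1+c\delta)\inf_{m\in[0,\infty],\ \lambda\in\Lambda}\big\{\|f-f_m\|^2+A(m)R_m(\lambda)\big\}+\frac CN. \tag{12}$$

Letting first $N$ and then $m$ tend to infinity shows that $\widehat f$ is consistent for every fixed $T$ and every bounded $f$.

Put $\kappa_N=4\pi B\varepsilon(\log N)^{3/2}$, so that $A_N=A(\infty)=\min\{\Psi(\kappa_N),1+2\log N\}$. In the next two statements the assumptions are those of Theorem 3.1, $c$ is numerical and $C$ depends only on $(\delta,B)$.

**Corollary 3.1** *We have $\mathbb E\|\widehat f-f\|^2\le(1+c\delta)A_N\,\mathcal O(f)+C/N$.*

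We now return to the two collections of Dion (2016). Her estimator $\widetilde f_{m,s}$ is $\widehat f_m$ computed from the trajectories stopped at time $m^2/s^2\le T$, with $\sigma s\le2$. Her kernel estimator is $\widehat f^K_h(x)=(Nh)^{-1}\sum_jK((x-Z_j)/h)$.

**Corollary 3.2** *Let $K$ be a kernel such that $K^*$ is even, nonnegative and nonincreasing on $[0,\infty)$, for example the Gaussian kernel. For every $T>0$,*

$$\mathbb E\|\widehat f-f\|^2\le(1+c\delta)\min\Big\{\inf_{(m,s)\in\mathcal C}\mathbb E\|\widetilde f_{m,s}-f\|^2,\ \inf_{h>0}\mathbb E\|\widehat f^K_h-f\|^2\Big\}+\frac CN.$$

The right-hand side involves exact risks rather than upper bounds, and the remainder is uniform in $\sigma$ and $T$. It depends on $f$ through $\|f\|_\infty$, whereas the remainder in (2) depends on $\|f\|$.

## 4 Study of the leading constant

The next result shows that the factor $A_N$ belongs to the problem and not to our method. It allows estimators that know $B$, and remainders somewhat larger than $1/N$.

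**Theorem 4.1** *Fix $B>0$ and let $\varepsilon=\varepsilon_N$ satisfy $\varepsilon^2\le\log N$. Suppose that estimators $\check f_N$ and numbers $\gamma_N\ge0$ and $b_N=N^{o(1)}$ satisfy*

$$\mathbb E\|\check f_N-f\|^2\le\gamma_N\,\mathcal O(f)+b_N/N \tag{13}$$

*for every $f\in\mathcal F(B)$ such that $f^*$ has compact support. Then:*

*(i) if $\varepsilon^2\log N\to0$, then $\liminf\gamma_N/A_N\ge1$;*

*(ii) in all cases, $\liminf\gamma_N/A_N\ge c_B$, where $c_B>0$ depends only on $B$.*

In case (i), $A_N=\Psi(\kappa_N)$ for large $N$, by (5). Conversely, if $\delta$ tends to zero slowly enough, Corollary 3.1 gives (13) with $\gamma_N\sim A_N$. For fixed $\sigma$ and $B$, the best constant in (13) therefore behaves as follows.

| Horizon | Best leading constant |
|---|---|
| $T\gg(\log N)^3$ | tends to $1$ |
| $T\sim t(\log N)^3$, $0<t<\infty$ | tends to $\Psi(4\pi B\sigma/\sqrt t)>1$ |
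| $\log N\ll T\ll(\log N)^3$ | equivalent to $4\pi B\sigma(\log N)^{3/2}/\sqrt T$ |
| $\sigma^2/\log N\le T=O(\log N)$ | of order $\log N$ |

The power three has a simple explanation. The highest useful frequency is $m\approx\sqrt{\log N}/\varepsilon$. Most of the variance $V(m)$ comes from a band of width $1/(\varepsilon^2m)$, which carries of the order of $\sqrt{T/\log N}$ degrees of freedom. False detections in this band must have probability about $1/N$. This constraint is free only when the number of degrees of freedom is much larger than $\log N$.

## 5 Discussion

The two corollaries explain the role of the restriction $m\le2\sqrt T/\sigma$ in (2). Under that restriction, adaptation costs only a factor $1+c\delta$, for every $T$. Against all monotone filters, and for $T\ge\sigma^2/\log N$, a bounded leading constant requires $T$ to be at least of order $(\log N)^3$.

Some questions remain open. For $T=O(\log N)$, which includes fixed $T$, we obtain the order $\log N$ but not its best coefficient. We do not treat unknown $\alpha$ or $\sigma$. The constant $C(\delta,B)$ has not been optimized, and we make no claim about numerical performance in small samples.

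## 6 Appendix 1: Proofs

In Sects. 6.1–6.3, $c$ denotes numerical constants, while $C$, $N_0$ and $k_0$ depend only on $(\delta,B)$. The values of $c$ and $C$ may change from line to line. Since $\|\widehat f\|^2\le NV_{k_N}$, we always have

$$\|\widehat f-f\|^2\le CN^2. \tag{14}$$

We may therefore assume $N\ge N_0$.

### 6.1 Preliminary lemmas

Let $\psi_k(z)$ be the real function with Fourier transform $e^{iuz+\varepsilon^2u^2/2}\mathbf 1_{|u|\le m_k}$. Then $\widehat f_{m_k}=N^{-1}\sum_j\psi_k(Z_j)$ and $\|\psi_k(z)\|^2=NV_k$. With the unit vectors $e_j=\psi_k(Z_j)/\sqrt{NV_k}$, put

$$\Sigma_k=\mathbb E[e_1\otimes e_1],\qquad\widehat\Sigma_k=\frac1N\sum_je_j\otimes e_j,\qquad Q_k=Q(\Sigma_k,x_k).$$

The matrix $\mathbf M_k=(\langle e_i,e_j\rangle/N)$ has the same nonzero eigenvalues as $\widehat\Sigma_k$.

We shall use the following remark three times. If $P$ is nondecreasing and $q=\inf_{\beta>0}\{2x/\beta+P(\beta)\}$ is finite, then

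$$2x/\beta+P(\beta)\le q+\delta\qquad\text{for some }\beta\le4x/\delta. \tag{15}$$

Indeed, take a point at which the infimum is reached within $\delta/2$, and replace it by $4x/\delta$ if it is larger.

**Lemma 6.1** *Let $\Sigma,\Sigma'$ be positive semidefinite with trace one, and let $x\ge1$.*

*(a) $1+2x\|\Sigma\|_{\rm op}\le Q(\Sigma,x)\le1+2\sqrt x+2x\le5x$.*

*(b) If $\|\Sigma-\Sigma'\|_{\rm HS}\le\delta^2/(8x)$, then $Q(\Sigma',x)\le(1+3\delta)Q(\Sigma,x)$.*

*(c) Let $\mathcal D_k=\{\|\widehat f_{m_k}-f_{m_k}\|^2\ge(1+\delta)Q_kV_k\}$. For $N\ge N_0$ and $k\le k_N$,*

$$\mathbb E\big[\|\widehat f_{m_k}-f_{m_k}\|^2\mathbf 1_{\mathcal D_k}\big]\le16\,x_ke^{-x_k}V_k.$$

*Proof* (a) The series in (9) is at least $1$, and is finite only if $1/\beta>\|\Sigma\|_{\rm op}$. For $\beta<1$ it is at most $1+\beta/(2(1-\beta))$. Take $\beta/(1-\beta)=2\sqrt x$.

(b) Let $d=\|\Sigma-\Sigma'\|_{\rm HS}$. For $n\ge2$, the triangle inequality for Schatten norms and convexity give

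$$\operatorname{tr}\Sigma'^n\le\big((\operatorname{tr}\Sigma^n)^{1/n}+d\big)^n\le(1-\delta)^{1-n}\operatorname{tr}\Sigma^n+\delta^{1-n}d^n.$$

Choose $\beta$ for $\Sigma$ by (15), so that $\beta d/\delta\le1/2$. Using $(1-\delta)\beta$ for $\Sigma'$ gives $Q(\Sigma',x)\le(Q(\Sigma,x)+\delta)/(1-\delta)+d$. The claim follows because $Q\ge1$.

(c) We drop the index $k$. Write $\widehat f_m-f_m=\sqrt V S$, where $S=\sum_jU_j$ and $U_j=(e_j-\mathbb Ee_j)/\sqrt N$. Let $t=Q+\delta\le6x$ and choose $\beta$ by (15). We use Lindeberg's replacement method with multiplicative errors.

Fix a smooth function $\chi$ with $\chi(s)=s$ for $s\le0$, $0\le\chi'\le1$, and $\chi'=0$ on $[1,\infty)$. Set

$$F(w)=\exp\{\tfrac\beta2\chi(\|w\|^2-t)\},\qquad\text{so that}\qquad\mathbf 1_{\|w\|^2\ge t}\le F(w)\le e^{\beta(\|w\|^2-t)/2}.$$

The first three derivatives of $\log F$ vanish when $\|w\|^2\ge t+1$. They are thus bounded by $L=Cx^3$, and $1\le L\le\sqrt N$ because $x\le c\log N$. It follows that

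$$e^{-L\|z\|}\le F(w+z)/F(w)\le e^{L\|z\|},\qquad\|D^3F(w)\|\le5L^3F(w).$$

Let $U_j'$ be independent centred Gaussian vectors with the covariance of $U_j$. For each fixed $w$, Taylor's formula gives

$$\mathbb EF(w+U_1)-\mathbb EF(w+U_1')\le cL^3N^{-3/2}F(w),$$

and Jensen's inequality gives $F(w)\le e\,\mathbb EF(w+U_1')$. Now replace the $U_j$ by the $U_j'$ one at a time. The covariance of $\sum_jU_j'$ is at most $\Sigma$, so for $N\ge N_0$,

$$\mathbb P(\mathcal D)\le\mathbb EF(S)\le(1+cL^3N^{-3/2})^Ne^{-\beta t/2}\det(I-\beta\Sigma)^{-1/2}\le2e^{-x}.$$

By Theorem 7.1, $\mathbb P(\|S\|^2\ge2+4s)\le e^{-s}$. Hence $\mathbb E[\|S\|^2\mathbf 1_{\mathcal D}]\le(2+4x)\mathbb P(\mathcal D)+4e^{-x}\le16xe^{-x}$. □

The dilogarithm enters through the next lemma.

**Lemma 6.2** *There is $k_0\ge2$ such that $Q_k\le(1+c\delta)A(m_k)$ for $k_0\le k\le k_N$.*

*Proof* We drop the index $k$, and take $g$ large in terms of $(\delta,B)$. Let $f_Z\le B$ be the density of $Z_1$, and let $\Phi$ be the Fourier multiplier with symbol $e^{\varepsilon^2u^2/2}\mathbf 1_{|u|\le m}$. Since $\langle h,\psi(z)\rangle=(\Phi h)(z)$, we have $\Sigma=(\pi/g)\,\Phi f_Z\Phi$, where $f_Z$ acts by multiplication. Theorem 7.2, applied to $\sqrt{f_Z}\,\Phi$ with exponent $2n$, yields

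$$\operatorname{tr}\Sigma^n\le\frac{(\pi B)^{n-1}}{g^n}\int_0^mG'(u)^ndu.$$

On $[0,m]$ we have $G''\le2\varepsilon^2mG'$, and therefore

$$G'\le1+2\varepsilon^2mG. \tag{16}$$

Put $d=\pi B/g$ and $r=2\pi B\varepsilon^2m$. The substitution $t=G(u)/g$ gives $\operatorname{tr}\Sigma^n\le\int_0^1(d+rt)^{n-1}dt$. Since $(1-\delta)(d+rt)\le\max(rt,d/\delta)$,

$$(1-\delta)^{n-1}\operatorname{tr}\Sigma^n\le r^{n-1}/n+(d/\delta)^{n-1},\qquad n\ge2.$$

Now $\Psi(2xr)=\inf_\beta\{2x/\beta+\sum_{n\ge1}(\beta r)^{n-1}/n^2\}$. Choose $\beta$ for this infimum by (15), and insert $(1-\delta)\beta$ in (9). As $xd\to0$ when $g\to\infty$,

$$Q\le\frac{\Psi(2xr)+\delta}{1-\delta}+\sum_{n\ge2}\Big(\frac{4xd}{\delta^2}\Big)^{n-1}\le(1+c\delta)\Psi(2xr). \tag{17}$$

Suppose first that $\varepsilon^2m^2<(1-\delta)\log g$. From $g\le me^{\varepsilon^2m^2}$ we get $m\ge g^\delta$, so $2xr\le Cg^{-\delta}(\log g)^2\le\delta^2$. Then $Q\le1+c\delta$ by (5) and (17), which suffices because $A\ge1$.

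Otherwise, let $y=y(m)$. Since $g\le N^{1+3\delta}$, we have $\log g\le(1+3\delta)y$, and hence $x\le(1+c\delta)y$. There are two cases.

- If $2\pi B\varepsilon\sqrt y\ge1$, then $A(m)=1+2y$ by (5), and Lemma 6.1(a) concludes.
- If $2\pi B\varepsilon\sqrt y<1$, then $\varepsilon\le1$ because $y$ is large. By (16), $e^{\varepsilon^2m^2}\le1+2\varepsilon mg$, so $\varepsilon^2m^2\le(1+\delta)\log g\le(1+c\delta)y$. Thus $2xr\le(1+c\delta)4\pi B\varepsilon y^{3/2}$. Now (5), (17) and Lemma 6.1(a) bound $Q$ by $1+c\delta$ times each of the two terms defining $A(m)$. □

**Lemma 6.3** *Let $0\le l<k\le k'\le k_N$. Put*

$$\theta=f_{m_k}-f_{m_l},\quad Y=\widehat f_{m_k}-\widehat f_{m_l},\quad\xi=Y-\theta,\quad a=\|\theta\|^2,\quad v=V_k-V_l,\quad w=\frac{Q_{k'}V_{k'}}{2x_{k'}}.$$

*Then*

$$\mathbb E(\|\xi\|^2-v)^2\le5wv,\qquad\mathbb E(\|Y\|^2-a-v)^2\le10w(a+v). \tag{18}$$

*Moreover, the loss $\mathcal L=\|(1-v/\|Y\|^2)_+Y-\theta\|^2$ satisfies*

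$$\mathcal L\le a+(\|\xi\|^2-v)_+,\qquad\mathbb E\mathcal L\le\frac{av}{a+v}+9\sqrt{wv}. \tag{19}$$

*Proof* The vector $Y$ is the average of $N$ independent copies of a vector $\psi$ with $\|\psi\|^2=Nv$. This vector is an orthogonal projection of $\psi_{k'}(Z_1)$, so Lemma 6.1(a) gives $\mathbb E\langle h,\psi\rangle^2\le Nw\|h\|^2$.

Consequently, the covariance of $\xi$ has norm at most $w$ and trace $v-a/N$, with $a/N\le\min(v,w)$. Separating diagonal and off-diagonal terms,

$$\operatorname{Var}\|\xi\|^2\le4N^{-3}\operatorname{Var}\langle\psi,\theta\rangle+2wv\le4wv.$$

This proves the first part of (18). The second follows from $\mathbb E\langle\theta,\xi\rangle^2\le aw$.

Let $b=\max(\|Y\|^2,v)$ and $\mu=1-v/b$. Then

$$\mathcal L=\mu\|\xi\|^2+(1-\mu)a-\mu(1-\mu)\|Y\|^2=\frac{av}b+\mu(\|\xi\|^2-v),$$

which gives the first part of (19).

Let $z=\langle\theta,\xi\rangle/\sqrt a$, with $z=0$ if $a=0$. We have $\sqrt a\le\|Y\|+|z|$, so $v\sqrt a/b\le\sqrt v+|z|$. Therefore

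$$\frac{av}b-\frac{av}{a+v}\le\frac vb\,(a+v-\|Y\|^2)_+\le\big|\|\xi\|^2-v\big|+2|z|(\sqrt v+|z|).$$

Take expectations, using (18), $\mathbb Ez^2\le\min(v,w)$ and $2\sqrt5+4\le9$. □

### 6.2 Proof of Theorem 3.1

The function $G$ is convex and vanishes at zero. So if $G(m')\le tG(m)$ with $t\ge1$, then $m'\le tm$ and $y(m')\le t^2y(m)$. By (5),

$$G(m')\le tG(m)\quad\Longrightarrow\quad A(m')\le t^3A(m). \tag{20}$$

Let $\mathcal E$ be the event that $\|\widehat\Sigma_k-\Sigma_k\|_{\rm HS}\le\delta^2/(8x_k)$ for all $k\le k_N$. Theorem 7.1, applied to the $e_j\otimes e_j$ with $s=5\log N$, gives $\mathbb P(\mathcal E^c)\le CN^{-4}$. By (14), the event $\mathcal E^c$ contributes at most $C/N$ to the risk. On $\mathcal E$, Lemma 6.1(b) gives

$$(1+6\delta)Q_k\le\widehat A_k\le(1+15\delta)Q_k. \tag{21}$$

Fix $\lambda\in\Lambda$ and $m$. Until Step 6 we assume $m\le m_{k_N}$.

*Step 1: a deterministic stopping index.* Let $k_1$ be the first index $k\ge1$ with $m_k\ge m$. By Lemma 6.2 and (20), we can take $\bar A=(1+c\delta)A(m)$ such that $(1+15\delta)Q_k\le\bar A$ for $k_0\le k\le k_1$. Put

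$$A'=(1+4\delta)\bar A,\qquad\mathcal R=\|f-f_m\|^2+(1+\delta)A'R_m(\lambda).$$

It suffices to bound the risk by $(1+c\delta)\mathcal R+C/N$.

Let $I_k=\{u:m_{k-1}<|u|\le m_k\}$. Let $a_k$ and $a_k'$ be the integrals of $|f^*|^2/(2\pi)$ over $I_k$ and $I_k\cap[-m,m]$ respectively. Put $\mu_k=\sup_{I_k}\lambda$ and $r_k=(1-\mu_k)^2a_k'+\mu_k^2v_k$. For $k\ge2$ we have $\mu_k\le\inf_{I_{k-1}}\lambda$ and $v_k\le(1+\delta)v_{k-1}$. Thus

$$\sum_{k=2}^{k_1}r_k\le(1+\delta)R_m(\lambda). \tag{22}$$

Let $k^\circ$ maximize $\sum_{l=2}^k\{a_l'-(A'-1)v_l\}$ over $1\le k\le k_1$. Then

$$\sum_{l<k\le k^\circ}a_k'\ge(A'-1)(V_{k^\circ}-V_l)\qquad(1\le l<k^\circ), \tag{23}$$

$$\sum_{k^\circ<k\le l}a_k'\le(A'-1)(V_l-V_{k^\circ})\qquad(k^\circ<l\le k_1). \tag{24}$$

The sequence $\mu_k^2$ is nonincreasing. Summation by parts in (24) gives $\sum\mu_k^2a_k'\le(A'-1)\sum\mu_k^2v_k$, with sums over $k^\circ<k\le k_1$. Over the same range,

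$$\sum r_k\ge\sum\Big\{(1-\mu_k)^2+\frac{\mu_k^2}{A'-1}\Big\}a_k'\ge\frac1{A'}\sum a_k'.$$

Also $a_kv_k/(a_k+v_k)\le r_k+a_k-a_k'$ for every $k$. Together with (22), these two facts give

$$\sum_{k=2}^{k^\circ}\frac{a_kv_k}{a_k+v_k}+\|f-f_{m_{k^\circ}}\|^2\le\mathcal R. \tag{25}$$

The sequence $(1-\mu_k)^2$ is nondecreasing. Summation by parts in (23) gives

$$\sum_{k=2}^{k^\circ}r_k\ge\sum_{k=2}^{k^\circ}\{(A'-1)(1-\mu_k)^2+\mu_k^2\}v_k\ge(1-1/A')(V_{k^\circ}-V_1).$$

Since $A'\ge1+4\delta$, we obtain

$$V_{k^\circ}\le CR_m(\lambda)\qquad\text{if }k^\circ\ge2. \tag{26}$$

*Step 2: decomposition of the loss.* Let $\mathcal L_k$ and $\xi_k$ be the quantities of Lemma 6.3 for $l=k-1$. By orthogonality and (19),

$$\|\widehat f-f\|^2\le\sum_{k\le k^\circ}\mathcal L_k+\|f-f_{m_{k^\circ}}\|^2+D_++D_-, \tag{27}$$

where

$$D_+=\sum_{k^\circ<k\le\widehat k}(\|\xi_k\|^2-v_k)_+,\qquad D_-=\|f_{m_{k^\circ}}-f_{m_{\widehat k}}\|^2\,\mathbf 1_{\widehat k<k^\circ}.$$

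*Step 3: the shrinkage errors.* Call an index $l\in\{1,\dots,k_N\}$ *moderate* if $\delta V_l\le V_{k^\circ}$ or $\delta^2Q_lV_l\le\mathcal R$. Every $l\le k^\circ$ is moderate. We claim that every moderate index satisfies

$$Q_lV_l\le C(\mathcal R+1/N).$$

Only the case $\delta V_l\le V_{k^\circ}$ needs proof. If $k^\circ=1$ or $l<k_0$, then $g_l\le C$, so $Q_lV_l\le C/N$ by Lemma 6.1(a). Otherwise $V_l\le CR_m(\lambda)$ by (26), and $Q_l\le CA(m)$ by Lemma 6.2 and (20). This proves the claim.

Let $l^*$ be the largest moderate index, and let $w=Q_{l^*}V_{l^*}/(2x_{l^*})$. Since the $V_k$ grow geometrically and $Q_{l^*}\ge1$,

$$\sum_{k\le l^*}\sqrt{wv_k}\le C\,\frac{Q_{l^*}V_{l^*}}{\sqrt{x_{l^*}}}\le\delta\mathcal R+\frac CN. \tag{28}$$

For the last inequality, use the claim if $x_{l^*}$ exceeds a sufficiently large constant depending on $(\delta,B)$. If it does not, then $Q_{l^*}V_{l^*}\le C/N$.

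By (19), (25), (28) and $v_1\le1/N$, the first two terms of (27) have total expectation at most $(1+9\delta)\mathcal R+C/N$.

*Step 4: stopping too late.* Suppose that $\mathcal E$ holds and that an index $l$ is accepted but not moderate. Then $l>k^\circ$. By (10), (21) and (25),

$$\|\widehat f_{m_l}-f_{m_l}\|\ge\|\widehat f_{m_l}-\widehat f_{m_{k^\circ}}\|-\sqrt{\mathcal R}\ge\big(\sqrt{(1+6\delta)(1-\delta)}-\delta\big)\sqrt{Q_lV_l}\ge(1+\delta)\sqrt{Q_lV_l}.$$

So $\mathcal D_l$ occurs. On $\mathcal E$ we therefore have

$$D_+\le\sum_{k\le l^*}(\|\xi_k\|^2-v_k)_++\sum_{l\le k_N}\|\widehat f_{m_l}-f_{m_l}\|^2\mathbf 1_{\mathcal D_l}.$$

The first sum is controlled by (18) and (28). By Lemma 6.1(c), the second has expectation at most $cN^{-1}\sum_lx_lg_l^{-\delta}\le C/N$. Hence $\mathbb E[D_+\mathbf 1_{\mathcal E}]\le3\delta\mathcal R+C/N$.

*Step 5: stopping too early.* Each index $k>\widehat k$ is rejected, so $\|\widehat f_{m_k}-\widehat f_{m_l}\|^2\le\widehat A_kV_k$ for some $1\le l<k$. If $\widehat k<k^\circ$, start from $k^\circ$ and iterate this until an index at most $\widehat k$ is reached. By orthogonality,

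$$D_-\le2\Big(\sum_{k\le k^\circ}\widehat A_kV_k+\|\widehat f_{m_{k^\circ}}-f_{m_{k^\circ}}\|^2\Big)\mathbf 1_{\{k^\circ\text{ rejected}\}}. \tag{29}$$

We always have $\widehat A_k\le cx_k$. So $\mathbb ED_-\le C/N$ if $k^\circ$ is below any given constant depending on $(\delta,B)$. We may thus assume that $k^\circ\ge k_0$ and that $x_{k^\circ}$ is large.

Let $\mathcal J=\{1\le l<k^\circ:V_l\ge\delta V_{k^\circ}/2\}$. This set is nonempty and has at most $C$ elements. On $\mathcal E$, the index $k^\circ$ is accepted as soon as

$$\|\widehat f_{m_{k^\circ}}-\widehat f_{m_l}\|^2\ge(1+2\delta)\bar A(V_{k^\circ}-V_l)\qquad\text{for all }l\in\mathcal J. \tag{30}$$

Indeed, $\widehat A_{k^\circ}\le\bar A$, which settles the indices in $\mathcal J$. If smaller indices exist, then $V_{\min\mathcal J}\le\delta V_{k^\circ}$. For those indices, the left side of (30) is at least its value at $\min\mathcal J$, hence at least $(1+2\delta)(1-\delta)\bar AV_{k^\circ}\ge\bar AV_{k^\circ}$.

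Fix $l\in\mathcal J$ and apply Lemma 6.3 with $k=k'=k^\circ$. By (23), $a+v\ge(1+4\delta)\bar Av$. So failure of (30) at $l$ implies $\|Y\|^2\le(1-\delta)(a+v)$. By (18), this has probability at most

$$\frac{10w}{\delta^2(a+v)}\le\frac C{x_{k^\circ}},$$

because $Q_{k^\circ}\le\bar A$ and $v\ge\delta V_{k^\circ}/2$.

Thus $\mathbb P(\mathcal E,\ k^\circ\text{ rejected})\le C/x_{k^\circ}$. On $\mathcal E$, the sum in (29) is at most $C\bar AV_{k^\circ}+C/N$. Also $\mathbb E\|\widehat f_{m_{k^\circ}}-f_{m_{k^\circ}}\|^4\le cV_{k^\circ}^2$ by (18). The Cauchy–Schwarz inequality and (26) now give

$$\mathbb E[D_-\mathbf 1_{\mathcal E}]\le C\,\frac{\bar AV_{k^\circ}}{\sqrt{x_{k^\circ}}}+\frac CN\le\delta\mathcal R+\frac CN.$$

Inserting Steps 3–5 into (27) proves the bound for $m\le m_{k_N}$.

*Step 6: larger cut-offs.* Let $m>m_{k_N}$. We may assume $R_m(\lambda)\le B$, since otherwise the bound for $m=0$ is better. Then $\lambda(m_{k_N})^2\le B/V_{k_N}\le\pi BN^{-\delta}\le\delta^2$ for $N\ge N_0$. Therefore

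$$\|f_m-f_{m_{k_N}}\|^2\le(1-\delta)^{-2}\big(R_m(\lambda)-R_{m_{k_N}}(\lambda)\big).$$

As $A$ is nondecreasing and at least $1$, the bound for $m_{k_N}$ implies the bound for $m$. □

### 6.3 Proof of Corollaries 3.1 and 3.2

*Corollary 3.1.* Fix $\lambda\in\Lambda$. If $R_\infty(\lambda)\ge B/(\delta N)$, then (8) gives $R_\infty(\lambda)\le(1-\delta)^{-1}\mathbb E\|\widehat f_\lambda-f\|^2$, and we use (12) with $m=\infty$.

Otherwise, take $m$ with $V(m)=4B/(\delta N)$. Then $\lambda(m)\le1/2$, so $\|f-f_m\|^2\le4R_\infty(\lambda)\le C/N$. Moreover $A(m)\le1+2\log(1+G(m))\le C$. The right side of (12) is then at most $C/N$. □

*Corollary 3.2.* For $(m,s)\in\mathcal C$ we have $\varepsilon\le\sigma s/m$, so $\varepsilon m\le2$ and

$$\mathbb E\|\widetilde f_{m,s}-f\|^2=\|f-f_m\|^2+\frac1{\pi N}\int_0^me^{\sigma^2s^2u^2/m^2}du-\frac{\|f_m\|^2}N\ge\mathbb E\|\widehat f_m-f\|^2.$$

The kernel estimator is $\widehat f_\lambda$ with $\lambda(u)=K^*(hu)e^{-\varepsilon^2u^2/2}$. It is thus enough to compete with every $\lambda\in\Lambda$ such that $\lambda(u)\le e^{2-\varepsilon^2u^2/2}$.

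Define $M>0$ by $e^{2-M^2/2}=\delta$, and now let $m=M/\varepsilon$. Then $\|f-f_m\|^2\le(1-\delta)^{-2}(R_\infty(\lambda)-R_m(\lambda))$.

If $4\pi B\varepsilon M^3\le\delta^2$, then $A(m)\le1+2\delta$, and we apply (12) to $(m,\lambda)$. Otherwise $m\le C$ and $A(m)V(m)\le C/N$, and we apply (12) to $(m,\mathbf 1_{[-m,m]})$. In both cases the risk is at most $(1+c\delta)R_\infty(\lambda)+C/N$, and (8) concludes. □

### 6.4 Proof of Theorem 4.1

The argument follows the constrained-risk principle of Brown and Low (1996): a very small risk at one density forces a large risk at nearby ones. To obtain the exact constant, we use a Gaussian prior on the alternatives.

By sufficiency and convexity of the loss, we may assume that $\check f_N$ depends only on the $Z_j$. We argue along subsequences, and may assume $\gamma_N\le1+2\log N$. Fix $\delta\in(0,1/20]$, and define $m$ by

$$\varepsilon^2m^2=(1-\delta)\log N,\qquad\text{so that}\qquad\nu(m)=N^{-\delta}.$$

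*Step 1: the densities.* Let

$$p(x)=\frac2\pi\,\frac{x-\sin x}{x^3},\qquad p^*(u)=(1-|u|)_+^2.$$

This is a density, bounded below by a multiple of $(1+x^2)^{-1}$. It is entire, and $|p(x+iy)|\le c/(1+x^2)$ for $|y|\le2$. By Cauchy's formula, there is a numerical $c_0$ such that

$$|p(x+iy)-p(x)|\le c_0|y|\,p(x),\qquad|y|\le1. \tag{31}$$

Let $H=(1+\delta)/B$. Let $f_0$ be the convolution of $D^{-1}p(\cdot/D)$ with the uniform density on $[0,H]$, where $D$ is chosen as follows.

- For (i), $D$ is fixed and so small that $\|f_0\|^2\ge(1-\delta)B$. Then $\varepsilon^2m/D\to0$.
- For (ii), $D=\max(1,\varepsilon^2m)\le\log N$. A fixed positive mass of $f_0$ lies in $[-D,H+D]$, so $\|f_0\|^2\ge c/(D+H)$.

In both cases $\varepsilon^2m\le D$ for large $N$, and $mD\to\infty$. Also $f_0\le1/H$. The function $f_0^*$ vanishes outside $(-1/D,1/D)$ and at the nonzero multiples of $2\pi/H$.

Let $\varphi$ be the $\mathcal N(0,\varepsilon^2)$ density. Shifting the contour of integration gives

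$$\big((f_0e^{iu\cdot})\star\varphi\big)(z)=e^{iuz-\varepsilon^2u^2/2}\int f_0(z-z'+i\varepsilon^2u)\varphi(z')dz'.$$

Together with (31), this yields for $0\le u\le m$

$$\Big|e^{\varepsilon^2u^2/2}\,\frac{(f_0e^{iu\cdot})\star\varphi}{f_0\star\varphi}(z)-e^{iuz}\Big|\le\frac{c_0\varepsilon^2m}D. \tag{32}$$

We shall use $d=O(\log N)$ functions $\omega_i$, each of the form $\sqrt2\cos(u_i\cdot)$ or $\sqrt2\sin(u_i\cdot)$ with $m/2\le u_i\le m$. Either $d=1$, or they are distinct and all $u_i$ are multiples of $2\pi/H$. By the zeros of $f_0^*$, they are centred and orthonormal under both $f_0$ and $f_0\star\varphi$.

For $h\in\mathbb R^d$ with $\|h\|^2=O(\log N)$, put

$$f_h=f_0\Big(1+\sum_ih_i\sqrt{\nu(u_i)}\,\omega_i\Big),\qquad a_h=\|f_h-f_0\|^2.$$

The ratio $f_h/f_0$ tends uniformly to $1$. So for large $N$, $f_h$ belongs to $\mathcal F(B)$, and its Fourier transform has compact support.

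Let $\mathbb P_h$ be the law of the sample under $f_h$. The likelihood ratio of one observation with respect to $\mathbb P_0$ is $1+N^{-1/2}\langle h,s(z)\rangle$, where $\mathbb E_0s=0$. By (32),

$$|s_i-\omega_i|\le\eta:=\sqrt2\,c_0\varepsilon^2m/D.$$

The matrix $\mathcal I=\mathbb E_0[ss^\top]$ therefore satisfies

$$\big|(h^\top\mathcal Ih)^{1/2}-\|h\|\big|\le\eta\sqrt d\,\|h\|. \tag{33}$$

*Step 2: reduction to a testing problem.* Put $\bar V=V(m+1/D)$. Since $G(u)\sim e^{\varepsilon^2u^2}/(2\varepsilon^2u)$ as $\varepsilon u\to\infty$,

$$\bar V\le(1+o(1))\,\frac{e^{3\varepsilon^2m/D}N^{-\delta}}{2\pi\varepsilon^2m}. \tag{34}$$

Consider the filter equal to $1$ for $|u|\le1/D$, to $a_h/(a_h+\bar V)$ for $1/D<|u|\le m+1/D$, and to $0$ elsewhere. Since $V(1/D)=O(1/N)$, it shows that

$$\mathcal O(f_h)\le\frac{a_h\bar V}{a_h+\bar V}+O(1/N). \tag{35}$$

Suppose that a prior $\Pi$ on such vectors $h$, with mixture law $\mathbb P_\Pi$, and a number $\bar a\ge N^{-\delta-o(1)}$ satisfy

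$$\mathbb P_\Pi\Big(\log\frac{d\mathbb P_\Pi}{d\mathbb P_0}\le(1-3\delta)\log N\Big)\to1,\qquad\Pi(a_h\ge\bar a)\to1. \tag{36}$$

We claim that

$$\gamma_N\ge(1-o(1))(1+\bar a/\bar V). \tag{37}$$

Let $E=\{\|\check f_N-f_0\|>N^{-\delta}\}$. By (13), (35) and Markov's inequality, $\mathbb P_0(E)\le N^{-1+2\delta+o(1)}$. Hence $\mathbb P_\Pi(E)\to0$ by (36).

We can therefore choose $h=h_N$ with $a_h\ge\bar a$ and $\mathbb P_h(E)\to0$. The risk at $f_h$ is then at least $(1-o(1))(\sqrt{a_h}-N^{-\delta})^2=(1-o(1))a_h$. Comparing with (13) and (35) proves (37).

*Step 3: one frequency.* Take $d=1$ and $\omega_1=\sqrt2\cos(m\cdot)$. Let $\Pi$ be the point mass at the number $h>0$ given by

$$h^2=2(1-4\delta)(1+\eta)^{-2}\log N.$$

Under $\mathbb P_h$, the log-likelihood ratio has mean $h^2\mathcal I/2+o(1)$ and variance $O(\log N)$. By (33) and Chebyshev's inequality, (36) holds with $\bar a=a_h=h^2N^{-\delta}\|f_0\|^2$. By (34),

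$$\frac{\bar a}{\bar V}\ge(1-o(1))\,\frac{4\pi(1-4\delta)\|f_0\|^2\,\varepsilon^2m\log N}{(1+\eta)^2e^{3\varepsilon^2m/D}}.$$

For (ii), take $\delta=1/20$. The right side is at least $\log N\cdot\min(1,\varepsilon\sqrt{\log N})$ times a positive constant depending only on $B$. Together with (5) and (37), this proves (ii).

For (i), $\eta\to0$, and letting $\delta\to0$ gives $\liminf\gamma_N/(1+\kappa_N)\ge1$. By (5), this proves (i) along subsequences on which $\kappa_N\to0$ or $\kappa_N\to\infty$.

*Step 4: the critical regime.* It remains to treat $\kappa_N\to\kappa\in(0,\infty)$. Fix $\tau\in(0,1)$ with $J(\tau)<\kappa$. Take $\delta$ so small that

$$\frac{(1+\delta)J(\tau)}{\kappa\sqrt{1-\delta}}<1-4\delta.$$

Put $r=2\pi\varepsilon^2m/H$, so that $2r\log N\to\kappa\sqrt{1-\delta}/(1+\delta)$.

Use both the sine and the cosine at every positive multiple $u$ of $2\pi/H$ such that $\delta\le\nu(u)/\nu(m)\le1$. Write $t_i=\nu(u_i)/\nu(m)$. Consecutive values of $\log t_i$ differ by $2r(1+o(1))$, and each value occurs twice. Hence, for continuous $F$,

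$$r\sum_iF(t_i)\to\int_\delta^1F(t)\frac{dt}t. \tag{38}$$

In particular $d\asymp1/r\asymp\log N$ and $\eta\sqrt d\to0$. By (33), $\mathcal I=I+o(1)$ in operator norm.

Let $q_i=\tau t_i/(1-\tau t_i)$. Let $\Pi$ be the law of independent variables $h_i\sim\mathcal N(0,q_i)$, conditioned on $\|h\|^2\le2\sum_iq_i$. The $q_i$ are bounded above and away from zero. So the conditioning event has probability tending to one, and $\|h\|^2=O(d)$ on it.

Put $S=N^{-1/2}\sum_js(Z_j)$. We have $\|s\|^2=O(d)$ and $N^{-1/2}|\langle h,s\rangle|=O(d/\sqrt N)$. Hence the following facts hold under $\mathbb P_h$, uniformly over the support of $\Pi$, with matrix errors in operator norm:

- $N^{-1}\sum_js(Z_j)s(Z_j)^\top=I+o_{\mathbb P}(1)$;
- $S=\mathcal Ih+S'$, where $S'$ is a normalized sum of i.i.d. centred vectors with covariance $I+o(1)$.

Apply $\log(1+z)\le z-z^2/2+|z|^3/3$ to each factor of the likelihood ratio, and integrate against the Gaussian law. Under $\mathbb P_\Pi$ this gives

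$$\log\frac{d\mathbb P_\Pi}{d\mathbb P_0}\le\frac12\sum_i\Big\{\frac{q_i}{1+q_i}S_i^2-\log(1+q_i)\Big\}+o_{\mathbb P}(d).$$

Let $\rho_i=q_i/(1+q_i)$, and expand $\sum\rho_iS_i^2$ into three terms. The first is $\sum\rho_i(\mathcal Ih)_i^2=\sum\rho_iq_i+o_{\mathbb P}(d)$. The cross term is $O_{\mathbb P}(\sqrt d)$. Given $h$, the last term $\sum\rho_iS_i'^2$ has mean $\sum\rho_i+o(d)$ and variance $O(d+d^2/N)$.

It follows that $\sum\rho_iS_i^2=\sum q_i+o_{\mathbb P}(d)$. Moreover,

$$\int_0^1\Big\{\frac{\tau t}{1-\tau t}+\log(1-\tau t)\Big\}\frac{dt}t=J(\tau),$$

and the integrand is nonnegative. So (38) yields

$$\log\frac{d\mathbb P_\Pi}{d\mathbb P_0}\le\frac{J(\tau)}{2r}+o_{\mathbb P}(\log N).$$

By the choice of $\delta$, the first condition in (36) holds.

Finally, $a_h$ is a quadratic form in $h$ with operator norm at most $N^{-\delta}/H$. Sines and cosines are paired, so under the unconditioned prior its mean is $\|f_0\|^2N^{-\delta}\sum_it_iq_i$. Its standard deviation is $O(N^{-\delta}\sqrt d)$. The second condition in (36) therefore holds with some $\bar a$ equivalent to this mean.

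By (34), (37) and (38),

$$\liminf\gamma_N\ge1+H\|f_0\|^2\int_\delta^1\frac{\tau t}{1-\tau t}dt.$$

Here $H\|f_0\|^2\ge1-\delta^2$. Letting $\delta\to0$ gives $\liminf\gamma_N\ge-\log(1-\tau)/\tau$. Letting $J(\tau)$ increase to $\kappa$ and using (6) gives $\liminf\gamma_N\ge\Psi(\kappa)=\lim A_N$. □

## 7 Appendix 2

### 7.1 Bounded differences

The following is the inequality of McDiarmid (1989) applied to a norm. That norm has expectation at most $1$, and changes by at most $2/\sqrt N$ when one vector is changed.

**Theorem 7.1** *If $e_1,\dots,e_N$ are i.i.d. random unit vectors in a separable Hilbert space, then for all $s>0$,*

$$\mathbb P\Big(\Big\|N^{-1/2}\sum_j(e_j-\mathbb Ee_j)\Big\|\ge1+\sqrt{2s}\Big)\le e^{-s}.$$

### 7.2 Kato–Seiler–Simon inequality

See Simon (2005, Theorem 4.1).

**Theorem 7.2** *Let $2\le p<\infty$ and $a,b\in\mathbb L^p(\mathbb R)$. Let $M$ be the operator on $\mathbb L^2(\mathbb R)$ that applies the Fourier multiplier $b$ and then multiplies by $a$. Then*

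$$\operatorname{tr}(M^*M)^{p/2}\le\frac1{2\pi}\int|a|^p\int|b|^p.$$

### 7.3 Discretization

Suppose that the trajectories are observed only at the times $k\Delta$, $0\le k\le n$, with $n\Delta=T$. Solving (1) shows that, given $\phi_j$, the variables

$$\frac{X_j(k\Delta)-e^{-\Delta/\alpha}X_j((k-1)\Delta)}{\alpha(1-e^{-\Delta/\alpha})},\qquad k=1,\dots,n,$$

are i.i.d. Gaussian with mean $\phi_j$ and variance $\frac{\sigma^2}{2\alpha}\coth\frac\Delta{2\alpha}$. Their average $Z_j$ is sufficient, and it has the form (7) with

$$\varepsilon^2=\frac{\sigma^2}T\cdot\frac\Delta{2\alpha}\coth\frac\Delta{2\alpha}.$$

With this value of $\varepsilon$, Theorems 3.1 and 4.1 and Corollary 3.1 hold for every step $\Delta$, with no additional error term.
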